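# A Trade-off Between Jacobian Diversity and Interaction Quality in Synchronizing Agents with Input Nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mao, Wang, Chen and Qiu showed that a few low gain controllers synchronize a heterogeneous discrete-time network if the agent diversity and the essential phase of the graph sum to less than $\pi/2$. Their agents are nonlinear only in the stable modes. We ask whether the trade-off survives when a static nonlinearity drives the persistent modes. We replace each residue matrix by a nonlinear residue map, measure diversity over all its Jacobians, and prove that the same inequality gives synchronization from every initial condition. The nonlinearities are time-invariant, $C^1$, Lipschitz and nonsingular at the origin. Each must either yield uniformly invertible residue Jacobians, or be bounded and satisfy an averaging condition that is automatic for periodic modes. They need not be gradients, and no bound is prescribed on the ratio of their gains. For consensus, the condition is the linear test applied to the family of all linearizations. The main tool is a phase inequality for nonlinear integrators, proved by harmonic extension. It also yields a global stability theorem for $\dot u=-Mf(u)$ with a sharp phase threshold and a sharp gain bound.

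## I. Introduction

Synchronization asks a group of agents to agree on a common trajectory using relative measurements. In a large heterogeneous network, one would like to achieve this with few distinct controllers. Matrix phases have proved useful for this purpose [1]–[4]. Mao, Wang, Chen and Qiu [1] showed that one controller per strongly connected component suffices if, in each component and at each persistent mode,

$$\mathrm{div}(\text{residues})+\phi_{\rm ess}(\text{Laplacian block})<\frac{\pi}{2}.\tag{1}$$

Their agents may be nonlinear, but the nonlinearity is a stable system in parallel with linear persistent dynamics, and a low gain makes it harmless.

An actuator nonlinearity acts in series with the persistent dynamics. A low gain does not remove it from a global analysis, since it only rescales the states at which the nonlinearity is felt. Such an agent has many linearizations, so it is diverse even on its own. Does (1) remain sufficient when diversity is measured over all operating points as well as all agents?

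There is reason for doubt. Kalman's conjecture [5], that stability of all linearizations implies global stability, is false [6]. The model problem here is $\dot u=-Mf(u)$, where $M$ has phases in $[-\phi,\phi]$ and the Jacobians of $f$ have phases in $[-\alpha,\alpha]$. The two extreme cases are classical. If $\phi=0$, then $u'M^{-1}u$ is a Lyapunov function. If $\alpha=0$, then $f$ is a gradient and its potential is a Lyapunov function, as in Popov's criterion.

The usual tools do not reach the case in between. Zames–Falb multipliers [7] for multivariable nonlinearities rely on a gradient structure [8]. The nonlinear phase and singular angle theories [9], [10] bound the angle of a scalar nonlinearity in the sector $[a,b]$ by $\arcsin\frac{b-a}{b+a}$, which tends to $\pi/2$ as $b/a$ grows. Treating the Jacobians as arbitrary time-varying matrices also fails, even at zero diversity (Section VI-B).

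In this paper, we show that $\alpha+\phi<\pi/2$ is nevertheless the right condition. Theorem 1 states that an integrator followed by a $C^1$ map has exactly the phase spread of the Jacobians of that map. Theorem 2 deduces global stability of the model problem when $M$ and $Df(0)$ are nonsingular, with no growth condition on $f$. Theorem 3 extends the component-wise and component-cluster designs of [1] to Lipschitz input nonlinearities, under the regularity conditions in Assumptions 1 and 2. To our knowledge, these results are new.

Several ideas are borrowed. Measuring phase with the Hilbert transform is due to [9]. Comparing the Dirichlet and area integrals of a harmonic extension goes back to Douglas [11], and nonsymmetric extension problems are studied in [12]. The continuation argument is that of [13]. Angle conditions on nonlinear maps also appear in the theory of Hammerstein equations [14].

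Section II gives the background and Section III formulates the problem. Section IV develops phases and diversity for nonlinear maps. Section V presents the controller design, Section VI gives examples, and Section VII concludes. The proof of Theorem 3 is in the Appendix.

We write $B'$ and $B^*$ for the transpose and conjugate transpose, $\mathrm{Re}\,B=(B+B^*)/2$, and $\mathrm{Im}\,B=(B-B^*)/(2j)$. The Euclidean norm is $|\cdot|$. The norm and inner product of $L_2$ or $\ell_2$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $\|\cdot\|_S$ is the norm over times in $[0,S)$. The space $H^1$ consists of the functions $u$ on $\mathbb R$ with $u,\dot u\in L_2$. The Hilbert transform $\boldsymbol H$ is the Fourier multiplier $-j\,\mathrm{sgn}\,\omega$. The Jacobian of $f$ is $Df$.

## II. Preliminaries

### A. Matrix phases and diversity

For $\alpha\in[0,\pi/2)$, let $\Sigma_\alpha=\{\rho e^{j\theta}:\rho\ge0,\ |\theta|\le\alpha\}$. Let $\mathcal C_\alpha$ be the set of square matrices $B$ with $z^*Bz\in\Sigma_\alpha$ for every complex vector $z$. These are the matrices with phases in $[-\alpha,\alpha]$.

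In each dimension, $\mathcal C_\alpha$ is a closed convex cone containing the positive semidefinite matrices. Membership is preserved by direct sums, by complex conjugation, and by $B\mapsto X^*BX$. A nonsingular $B\in\mathcal C_\alpha$ has $\mathrm{Re}\,B>0$, because $\pm\mathrm{Im}\,B\le\tan\alpha\,\mathrm{Re}\,B$ makes every null vector of $\mathrm{Re}\,B$ a null vector of $B$.

Following [1], a set $\mathcal J$ of square matrices is *$\alpha$-alignable* if some $K$ satisfies $JK\in\mathcal C_\alpha$ and $\mathrm{rank}\,JK=\mathrm{rank}\,J$ for all $J\in\mathcal J$. The *diversity* $\mathrm{div}(\mathcal J)$ is the infimum of such $\alpha$, or $\pi/2$ if there is none. We use this definition for infinite sets too.

### B. Graphs and essential phases

Let $L$ be the Laplacian of a weighted directed graph with a spanning tree, so that $\ker L=\mathrm{span}\{\mathbf 1\}$. Order the strongly connected components $\mathcal P_1,\dots,\mathcal P_\mu$ so that $L=[L_{kl}]$ is block lower triangular. Then $L_{11}$ is the Laplacian of the root component, and $L_{kk}$ is nonsingular for $k\ge2$.

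The *essential phase* $\phi_{\rm ess}(L_{kk})$ is the infimum of the $\phi$ for which $D^{-1}L_{kk}D\in\mathcal C_\phi$ for some positive diagonal $D$. Let $q>0$ satisfy $q'L_{11}=0$ and $q'\mathbf 1=1$, and let $V=\mathrm{diag}(q)$. By [3, Lemma 7.3],

$$V^{1/2}L_{11}V^{-1/2}\in\mathcal C_{\phi_{\rm ess}(L_{11})}.\tag{2}$$

## III. Problem formulation

Let $\Lambda$ be a set of $h\geq1$ points on the unit circle, closed under conjugation. As in [1], the persistent part of agent $i$ is

$$\bar P_i(z)=\sum_{\lambda\in\Lambda}\frac{N_{\lambda i}}{z-\lambda},$$

where the residues $N_{\lambda i}\in\mathbb C^{m\times m}$ are nonsingular and $N_{\bar\lambda i}=\bar N_{\lambda i}$. We place a static map $f_i:\mathbb R^m\to\mathbb R^m$ at the input, so that $y_i=(\bar{\boldsymbol P}_i+\boldsymbol\Delta_i)f_i(v_i)$.

For a realization, use the real Euclidean space

$$\mathcal X=\{\xi\in(\mathbb C^m)^\Lambda:\xi_{\bar\lambda}=\bar\xi_\lambda\},$$

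whose complexification is $(\mathbb C^m)^\Lambda$. Put $A=\bigoplus_\lambda\lambda I$, $N_i=\bigoplus_\lambda N_{\lambda i}$ and $C\xi=\sum_\lambda\xi_\lambda$. Then $A$ is orthogonal and commutes with $N_i$. The agent is

$$p_i=f_i(v_i),\qquad x_i(t+1)=Ax_i(t)+N_iC'p_i(t),\qquad y_i=Cx_i+d_i,\tag{3}$$

where $d_i=\boldsymbol\Delta_ip_i$.

**Assumption 1.** Each $f_i$ is $C^1$ with bounded Jacobian, $f_i(0)=0$, and $Df_i(0)$ is nonsingular. Each $\boldsymbol\Delta_i$ is causal and satisfies $\|d_i\|_T\le\gamma_i\|p_i\|_T+\beta_i$ for all $T$. Only $\beta_i$ may depend on the initial condition.

The protocol is $v_i=\boldsymbol C_i\sum_l a_{il}(y_l-y_i)$. Here the $a_{il}$ are the edge weights of a graph with a spanning tree, and $\boldsymbol C_i$ is a stable linear time-invariant controller. The agents are partitioned into *groups*, each contained in one component. Taking the components as groups gives the component-wise architecture of [1]. Intersecting them with clusters gives its component-cluster architecture.

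**Problem 1.** Find one controller per group such that $y_i(t)-y_l(t)\to0$ for all $i,l$ and all initial conditions.

## IV. Phases and diversity of nonlinear maps

### A. Sectorial maps

**Definition 1.** A $C^1$ map $f$ from a Euclidean space to itself is *$\alpha$-sectorial* if $f(0)=0$ and $Df(u)\in\mathcal C_\alpha$ for every $u$.

**Lemma 1.** Let $f$ be $\alpha$-sectorial. If $Df(0)$ is nonsingular, then $u'f(u)\ge c|u|\min\{1,|u|\}$ for some $c>0$. If $Df$ and $(Df)^{-1}$ are bounded, then $u'f(u)\ge c|u|^2$ for some $c>0$.

*Proof.* For a unit vector $e$, the function $s\mapsto e'f(se)$ has derivative $e'Df(se)e\ge0$. In the first case, this derivative has a positive lower bound for small $s$, uniformly in $e$. In the second case, the Jacobians lie in a compact set of nonsingular members of $\mathcal C_\alpha$, so such a bound holds for all $s$. ∎

The next theorem turns this pointwise condition into a constraint on whole trajectories.

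**Theorem 1.** Let $f:\mathbb R^d\to\mathbb R^d$ be $C^1$ with $f(0)=0$, and let $\alpha\in[0,\pi/2)$. Then $f$ is $\alpha$-sectorial if and only if

$$\langle f(u),\boldsymbol H\dot u\rangle-j\langle f(u),\dot u\rangle\in\Sigma_\alpha\quad\text{for all real }u\in H^1.\tag{4}$$

*Proof.* Suppose that $f$ is $\alpha$-sectorial. The left side of (4) is continuous on $H^1$, since $H^1$ embeds in $L_\infty$ and $f$ is Lipschitz on bounded sets. By density, we may assume that $\hat u$ is smooth and compactly supported away from zero.

Define $U(t,y)$ for $y\ge0$ by $\hat U(\omega,y)=e^{-y|\omega|}\hat u(\omega)$. This function is real and harmonic, and it decays rapidly together with its derivatives. On $y=0$ we have $U=u$ and $U_y=-\boldsymbol H\dot u$. Put $z=U_t+jU_y$ and $B=Df(U)$. Since $U_{tt}+U_{yy}=0$ and $U_{ty}=U_{yt}$,

$$
\begin{aligned}
\mathrm{Re}(z^*Bz)&=U_t'BU_t+U_y'BU_y=\partial_t\big(U_t'f(U)\big)+\partial_y\big(U_y'f(U)\big),\\
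\mathrm{Im}(z^*Bz)&=U_t'BU_y-U_y'BU_t=\partial_y\big(U_t'f(U)\big)-\partial_t\big(U_y'f(U)\big).
\end{aligned}
$$

Integration over the half-plane gives

$$\langle f(u),\boldsymbol H\dot u\rangle-j\langle f(u),\dot u\rangle=\iint_{y>0}z^*Df(U)z\,dt\,dy.$$

The integrand lies in the closed convex cone $\Sigma_\alpha$, which proves (4).

Conversely, assume (4). Fix $u_0\in\mathbb R^d$ and $z\in\mathbb C^d$, and put $B=Df(u_0)$. Choose a nonzero real scalar $\chi\in C_c^\infty$, and $w\in C_c^\infty$ equal to $u_0$ on the support of $\chi$. Let $b=\chi\,\mathrm{Re}(ze^{j\nu t})$ and $u=w+\delta b$. Then $f(u)=f(w)+\delta Bb+e$, where $\|e\|=o(\delta)$ uniformly in $\nu$.

Write $[a,b]=\langle a,\boldsymbol H\dot b\rangle-j\langle a,\dot b\rangle$. We have

$$[f(u),u]=[f(u),w]+\delta[f(w),b]+\delta^2[Bb,b]+\delta[e,b].$$

The first two terms are bounded in $\nu$, the second by integration by parts. Since $\|\boldsymbol H\dot b-\nu b\|=O(1)$, we get $[Bb,b]/\nu\to\frac12\|\chi\|^2\,\overline{z^*Bz}$. Also $|[e,b]|\le c\nu\|e\|$ for $\nu\geq1$. Divide by $\nu\delta^2$, let $\nu\to\infty$, and then let $\delta\to0$. This gives $z^*Bz\in\Sigma_\alpha$. ∎

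In the language of [9], (4) says that the nonlinear integrator $\dot u\mapsto f(u)$, on signals $u\in H^1$, has phase within $\alpha$ of $-\pi/2$. Variation of the gain adds no phase.

### B. Feedback stability

**Theorem 2.** Let $M\in\mathcal C_\phi$ be real and nonsingular, let $f$ be $\alpha$-sectorial, and suppose that $\alpha+\phi<\pi/2$. Put $R=\mathrm{Re}\,M$ and consider

$$\dot u=-Mf(u)+g.\tag{5}$$

1. If $u(0)=0$ and $g\in L_2[0,S]$, the solution exists on $[0,S]$ and
$$\|R^{1/2}f(u)\|_S\le\frac{\cos\phi}{\cos(\alpha+\phi)}\,\|R^{-1/2}g\|_S.\tag{6}$$
2. If $g=0$ and $Df(0)$ is nonsingular, the origin is globally asymptotically stable.

Neither the threshold $\pi/2$ nor the constant in (6) can be improved over this class of systems.

*Proof.* First suppose that $u\in H^1$ solves (5) on $\mathbb R$, and put $v=f(u)$. The operator $\boldsymbol W=\cos\alpha\,\boldsymbol I+\sin\alpha\,\boldsymbol H$ is unitary, with multiplier $e^{-j\alpha\,\mathrm{sgn}\,\omega}$. Theorem 1 gives $\langle v,\boldsymbol W\dot u\rangle\ge0$. For every complex vector $z$,

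$$\mathrm{Re}(e^{\pm j\alpha}z^*Mz)\ge(\cos\alpha-\sin\alpha\tan\phi)\,z^*Rz.$$

Plancherel's theorem now yields

$$\frac{\cos(\alpha+\phi)}{\cos\phi}\|R^{1/2}v\|^2\le\langle v,\boldsymbol WMv\rangle\le\langle v,\boldsymbol Wg\rangle\le\|R^{1/2}v\|\,\|R^{-1/2}g\|.\tag{7}$$

Next, suppose that $Df$ is bounded and $\mathrm{Re}\,Df\ge\delta I$ with $\delta>0$. The maps $f_\tau=(1-\tau)\mathrm{id}+\tau f$, for $\tau\in[0,1]$, are $\alpha$-sectorial and satisfy $|f_\tau(u)|\ge\min\{1,\delta\}|u|$. Call $\tau$ *good* if (5), with $f_\tau$ and $u(0)=0$, has an $L_2$ solution for every $g\in L_2[0,\infty)$. The value $0$ is good because $-M$ is Hurwitz.

If $\tau$ is good, the solution extended by zero belongs to $H^1$. By (7) and causality, $\|u\|_S\le c\|g\|_S$, with $c$ independent of $\tau$ and $S$. A solution for another value $\tilde\tau$ solves the $\tau$-system with input $g+(\tau-\tilde\tau)M(f(u)-u)$. Hence

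$$\|u\|_S\le c\|g\|_S+c_1|\tau-\tilde\tau|\,\|u\|_S,$$

with $c_1$ also independent of $\tau$ and $S$. Thus $\tilde\tau$ is good whenever $c_1|\tau-\tilde\tau|\le1/2$. Finitely many steps reach $\tau=1$, and (7) with causality gives (6).

For general $f$, we use the Yosida regularization. The map $\mathrm{id}+\delta f$ is strongly monotone, so it is a $C^1$ diffeomorphism, and its inverse is $1$-Lipschitz. Set

$$f^\delta=\delta\,\mathrm{id}+f\circ(\mathrm{id}+\delta f)^{-1}.$$

Its Jacobians have the form $\delta I+B(I+\delta B)^{-1}$ with $B\in\mathcal C_\alpha$. The second term has norm at most $2/\delta$ and is congruent to $B+\delta B'B\in\mathcal C_\alpha$. So (6) holds for $f^\delta$.

As $\delta\to0$, we have $f^\delta\to f$ locally uniformly. By continuous dependence, (6) holds for $f$ on every compact interval of existence. This bounds $\dot u$ in $L_2$ and excludes finite escape, proving item 1.

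For item 2, precede the trajectory from $u_0$ by the segment $u(t)=tu_0$, $0\le t\le1$. This segment is generated by the input $g(t)=u_0+Mf(tu_0)$. By item 1, the solution is global, and $f(u)$ and $\dot u$ have finite $L_2$ norms that tend to zero with $u_0$. By Lemma 1, the same holds for $\rho=\min\{1,|u|\}$ and $\dot\rho$. Therefore $\rho(t)\to0$, and $\sup\rho^2\le2\|\rho\|\|\dot\rho\|$ gives Lyapunov stability.

For sharpness, identify $\mathbb R^2$ with $\mathbb C$ and take $M=e^{j\phi}$ and $f(u)=e^{j\alpha}u$. Asymptotic stability fails if $\alpha+\phi\ge\pi/2$. Otherwise the $L_2$ gain from $g$ to $f(u)$ is $1/\cos(\alpha+\phi)$, and $R=\cos\phi\,I$. ∎

Thus the worst nonlinearity in this class is no worse than a linear rotation.

### C. Residue maps and their diversity

Define the *residue map* $r_i:\mathcal X\to\mathcal X$ by

$$r_i(\xi)=\lim_{T\to\infty}r_i^T(\xi),\qquad r_i^T(\xi)=\frac1T\sum_{t=0}^{T-1}N_iA^{-t}C'f_i(CA^t\xi).\tag{8}$$

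Its $\lambda$-component is $N_{\lambda i}$ times the Fourier coefficient, at $\lambda$, of the response of $f_i$ to the persistent signal $CA^t\xi$. It is a describing function with several frequencies. Let $\mathbb G$ be the compact group obtained as the closure of $\{A^t:t\in\mathbb Z\}$, with Haar probability measure $dG$.

**Lemma 2.** Under Assumption 1, the limit (8) exists and

$$r_i(\xi)=\int_{\mathbb G}N_iG'C'f_i(CG\xi)\,dG.\tag{9}$$

The map $r_i$ is $C^1$ with bounded Jacobian. It satisfies $r_i(G\xi)=Gr_i(\xi)$ for $G\in\mathbb G$, and $Dr_i(0)=\bigoplus_\lambda N_{\lambda i}Df_i(0)$. Moreover, $\sup_{\xi\ne0}|r_i^T(\xi)-r_i(\xi)|/|\xi|\to0$.

*Proof.* The powers of $A$ are equidistributed in $\mathbb G$ by Weyl's theorem. The integrands in (9), divided by $|\xi|$, form a uniformly bounded and uniformly Lipschitz family of functions of $G$. By the Arzelà–Ascoli theorem, their averages converge uniformly over this family. The other claims follow from (9), the invariance of $dG$, and the fact that $(\tilde\lambda/\lambda)^t$ has mean zero for $\tilde\lambda\ne\lambda$. ∎

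**Definition 2.** The *Jacobian diversity* of a group $\mathcal S$ is $\mathrm{div}(\mathcal J_{\mathcal S})$, where

$$\mathcal J_{\mathcal S}=\{Dr_i(\xi):i\in\mathcal S,\ \xi\in\mathcal X\}.$$

A general aligning matrix could mix frequencies, which a linear time-invariant controller cannot do. The next lemma shows that mixing is unnecessary.

**Lemma 3.** Under Assumption 1, if $\mathcal J_{\mathcal S}$ is $\alpha$-alignable, then it is $\alpha$-aligned by a nonsingular $K=\bigoplus_\lambda K_\lambda$ with $K_{\bar\lambda}=\bar K_\lambda$.

*Proof.* Work in an orthonormal basis of $\mathcal X$, and fix $J_0=Dr_i(0)$ for some $i\in\mathcal S$. Consider the matrices $K$ with $JK\in\mathcal C_\alpha$ for all $J\in\mathcal J_{\mathcal S}$ and $\mathrm{Re}(J_0K)>0$. They form a nonempty convex set of nonsingular matrices.

This set is invariant under complex conjugation. It is also invariant under $K\mapsto GKG'$ for $G\in\mathbb G$, because $G'Dr_l(\xi)G=Dr_l(G'\xi)$ for every agent $l$. Averaging gives a real member that commutes with $A$. Such a matrix preserves the eigenspaces of $A$ and has the stated form. ∎

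## V. Synchronization controller design

We allow two types of agents, which may be mixed in one network.

**Assumption 2.** Each agent satisfies one of the following.

- **(A)** $Dr_i(\xi)$ is invertible, with inverse bounded uniformly in $\xi$.
- **(B)** $f_i$ is bounded, and the limit (8) is uniform in $\xi$.

Type (B) allows smooth saturation. If $f_i$ is bounded and all modes are roots of unity, the summand in (8) is periodic and uniformly bounded, so the limit is automatically uniform.

**Theorem 3.** Under Assumptions 1 and 2, Problem 1 is solvable if

$$\mathrm{div}(\mathcal J_{\mathcal S})+\phi_{\rm ess}(L_{kk})<\frac\pi2\tag{10}$$

for every component $\mathcal P_k$ and every group $\mathcal S\subset\mathcal P_k$.

The proof is in Appendix B. The controllers are built by interpolation, as in [1]. For each group, choose $\alpha$ strictly between $\mathrm{div}(\mathcal J_{\mathcal S})$ and $\pi/2-\phi_{\rm ess}(L_{kk})$, and take $K$ from Lemma 3. The Vandermonde system

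$$\sum_{s=1}^h\Gamma_s\lambda^{-s}=\lambda K_\lambda,\qquad\lambda\in\Lambda,\tag{11}$$

has a unique solution, which is real by conjugate symmetry. The group uses

$$C_{\mathcal S}(z)=\epsilon\sum_{s=1}^h\Gamma_sz^{-s}.$$

Every $\epsilon\in(0,\epsilon^*)$ works, where $\epsilon^*>0$ does not depend on the initial conditions. The controllers are strictly proper, so the loop is well posed.

**Remark 1.** If every $f_i$ is the identity, then $Dr_i=N_i$ and (A) holds. Lemma 3 gives $\mathrm{div}(\mathcal J_{\mathcal S})=\max_\lambda\mathrm{div}\{N_{\lambda i}:i\in\mathcal S\}$. Thus (10) reduces to the conditions of [1, Theorems 1 and 3].

For consensus, $r_i^T=r_i=N_if_i$, and we obtain a statement of Kalman type.

**Corollary 1.** Let $\Lambda=\{1\}$ and let Assumption 1 hold. Suppose that each $f_i$ is bounded or has a uniformly bounded inverse Jacobian. Then Problem 1 is solvable if, for every group $\mathcal S\subset\mathcal P_k$,

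$$\mathrm{div}\{N_iDf_i(v):i\in\mathcal S,\ v\in\mathbb R^m\}+\phi_{\rm ess}(L_{kk})<\frac\pi2.$$

The residue maps also need not be computed when the agents in a group differ only in their actuators and stable parts.

**Corollary 2.** Let Assumption 1 hold, and let the agents in each group share the same $\bar P_i$. Suppose that each $f_i$ has a uniformly bounded inverse Jacobian. If all modes are roots of unity, any $f_i$ may instead be bounded. Then Problem 1 is solvable if, for every group $\mathcal S\subset\mathcal P_k$,

$$\mathrm{div}\{Df_i(v):i\in\mathcal S,\ v\in\mathbb R^m\}+\phi_{\rm ess}(L_{kk})<\frac\pi2.$$

*Proof.* Let $K_0$ align these Jacobians with angle $\alpha<\pi/2-\phi_{\rm ess}(L_{kk})$. It is nonsingular because $Df_i(0)$ is. Write $N_i=N$ and take $K=(\bigoplus_\lambda K_0)N'$. By (9),

$$Dr_i(\xi)K=\int_{\mathbb G}(CGN')'\,Df_i(CG\xi)K_0\,(CGN')\,dG\in\mathcal C_\alpha,$$

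so (10) holds. If $(Df_i)^{-1}$ is bounded, then $\mathrm{Re}(Df_iK_0)\ge cI$ for some $c>0$. Since $\int G'C'CG\,dG=I$, we obtain $\mathrm{Re}(Dr_iK)\ge cNN'$, which gives (A). The remaining agents satisfy (B). ∎

## VI. Examples

### A. Oscillators with phase mismatch and nonlinear actuators

Let $m=1$ and $\Lambda=\{e^{\pm j\omega}\}$, with $\omega/\pi$ irrational. Suppose that the residues $n_i$ at $e^{j\omega}$ have angles in $[-\theta,\theta]$, where $\theta<\pi/2$. In addition to Assumption 1, let each $f_i$ have a positive lower slope bound and satisfy

$$\kappa^{-1}\le\frac{v\,Df_i(v)}{f_i(v)}\le\kappa\qquad(v\ne0).$$

Identify $\mathcal X$ with $\mathbb C$. Formula (9) becomes

$$r_i(\zeta)=n_i\sigma_i(|\zeta|)\frac{\zeta}{|\zeta|},\qquad\sigma_i(s)=\frac1{2\pi}\int_0^{2\pi}f_i(2s\cos t)\cos t\,dt.$$

The integrand is nonnegative, so $s\,D\sigma_i(s)/\sigma_i(s)\in[\kappa^{-1},\kappa]$. Both $D\sigma_i(s)$ and $\sigma_i(s)/s$ lie between the slope bounds of $f_i$, so (A) holds.

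Up to a positive factor, each Jacobian of $r_i$ is a rotation by some $\vartheta\in[-\theta,\theta]$ multiplied by $I+bZ$. Here $Z$ is a reflection and $0\le b\le(\kappa-1)/(\kappa+1)$. The symmetric part of this product has eigenvalues $\cos\vartheta\pm b$, and its skew part has norm $|\sin\vartheta|$. When $\cos\vartheta>b$, its largest phase is therefore

$$\arctan\frac{|\sin\vartheta|}{\sqrt{\cos^2\vartheta-b^2}}=\arcsin\frac{|\sin\vartheta|}{\sqrt{1-b^2}}.$$

Consequently, one controller synchronizes these agents on a strongly connected graph if

$$\sin\theta<\frac{2\sqrt\kappa}{1+\kappa}\cos\phi_{\rm ess}(L),$$

an inequality that also ensures $\cos\vartheta>b$.

For instance, $f_i(v)=\delta_iv+v(1+v^2)^{-1/3}$ admits $\kappa=3$ for every $\delta_i>0$. On the directed triangle, $\phi_{\rm ess}=\pi/6$, so any $\theta<\arcsin(3/4)\approx48.6^\circ$ is allowed. This tolerance does not depend on the $\delta_i$. By comparison, the sector estimate of [9, Proposition 1] for $f_i$ alone tends to $90^\circ$ as $\delta_i\to0$.

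### B. Time-varying gains

The next example shows that the averaged dynamics cannot be analyzed by treating the Jacobians as arbitrary time-varying matrices.

**Proposition 1.** For every $\phi\in(0,\pi/6]$, there are a strongly connected three-node graph with $\phi_{\rm ess}(L)=\phi$ and bounded, uniformly positive definite matrices $B_i(t)\in\mathbb R^{2\times2}$ such that

$$\dot x_i=-B_i(t)\sum_lL_{il}x_l$$

has a solution with exponentially growing disagreement. The set of all $B_i(t)$ has diversity zero.

*Proof.* Let $\Pi$ be the cyclic shift on three nodes, and put $L=I-a\Pi-(1-a)\Pi'$ with $2a-1=\sqrt3\tan\phi$. This Laplacian is balanced and normal, and its nonzero eigenvalues have angles $\pm\phi$. Hence $\phi_{\rm ess}(L)=\phi$.

Choose $\psi\in(\pi/2-\phi,\pi/2)$ and identify $\mathbb R^2$ with $\mathbb C$. The system $\dot x=-e^{j\psi}Lx$ has a growing Fourier mode, along which no entry of $Lx$ vanishes. In the positively oriented orthonormal frame whose first vector points along $(Lx(t))_i$, set

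$$B_i(t)=\begin{bmatrix}\cos\psi&\sin\psi\\ \sin\psi&\sec\psi\end{bmatrix}.$$

This matrix is positive definite and maps $(Lx)_i$ to $e^{j\psi}(Lx)_i$. The growing mode therefore solves the time-varying system. Positive definite matrices are $0$-aligned by $K=I$. ∎

## VII. Conclusion

Under Assumptions 1 and 2, the trade-off between diversity and interaction quality extends to agents whose persistent modes are driven through a static nonlinearity. The threshold $\pi/2$ and the low gain interpolation design are unchanged. The reason is Theorem 1: a nonlinear integrator has no more phase than its linearizations.

The sharpness proved here concerns Theorem 2. We do not claim that (10) is necessary for Problem 1. For oscillatory agents with different linear parts, (10) concerns the residue maps and can be more demanding than applying (1) to every frozen actuator slope. We have not determined whether that weaker test suffices. Nonlinearities on the edges are also outside the present results.

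## Appendix A. Useful lemmas

Assume the hypotheses of Theorem 3. Let $K_i$ be the aligning matrix of the group containing agent $i$, and put $F_i(u)=r_i(K_iu)$. Each $F_i$ is Lipschitz, and $DF_i(0)$ is nonsingular. For each $k$, there is an $\alpha_k<\pi/2-\phi_{\rm ess}(L_{kk})$ such that $F_i$ is $\alpha_k$-sectorial for all $i\in\mathcal P_k$.

Symbols without an agent index denote stacked vectors or maps applied agent by agent. Kronecker products with identity matrices are suppressed. The constant $c$ may change from line to line. It depends only on the network and the chosen aligning matrices.

**Lemma 4.** There are numbers $\eta_T\to0$ such that, for all $i$, all $u\in\mathcal X$ and all $G\in\mathbb G$,

$$\min\{1,|u|\}\le c|F_i(u)|,\qquad |u|\,|F_i(u)|\le c\,u'F_i(u),\tag{12}$$

$$|f_i(CGK_iu)|\le c|F_i(u)|,\qquad |G'r_i^T(GK_iu)-F_i(u)|\le\eta_T|F_i(u)|.\tag{13}$$

*Proof.* Put $\rho=|u|$ for type (A) and $\rho=\min\{1,|u|\}$ for type (B). Lemma 1 gives $|u|\rho\le c\,u'F_i(u)$, and hence $\rho\le c|F_i(u)|$.

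Since $f_i$ is Lipschitz, and bounded in type (B), both $|F_i(u)|$ and $|f_i(CGK_iu)|$ are at most $c\rho$. Finally, $F_i(u)=G'r_i(GK_iu)$. Lemma 2, together with uniform convergence in type (B), bounds the averaging error by $o(1)\rho$, uniformly in $u$ and $G$. These bounds imply (12) and (13). ∎

**Lemma 5.** Let $w$ be absolutely continuous on $[0,S]$, with values in the range of $L$. If $\dot w=-LF(w)+g$ with $g\in L_2$, then

$$\|F(w)\|_S\le c\,(\|g\|_S+|w(0)|).$$

*Proof.* For a Lipschitz map, the initial segment used in the proof of Theorem 2 has input norm at most $c|u(0)|$. That theorem therefore gives

$$\|f(u)\|_S\le c\,(\|g\|_S+|u(0)|)\tag{14}$$

for (5) with any initial state. We apply (14) to the components in order.

Consider the root component, and temporarily let $w$, $F$ and $g$ denote their restrictions to it. The range condition gives $\sum_iq_iw_i=0$. If there is only one root, then $w=0$ and there is nothing to prove.

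Otherwise, let the columns of $Q$ be an orthonormal basis of $(V^{1/2}\mathbf 1)^\perp$. Then $V^{1/2}w=Q\zeta$ for some $\zeta$. The left and right kernels of $M=V^{1/2}L_{11}V^{-1/2}$ are spanned by $V^{1/2}\mathbf 1$. Hence $Q'MQ$ is nonsingular and

$$\dot\zeta=-(Q'MQ)\tilde F(\zeta)+Q'V^{1/2}g,\qquad\tilde F(\zeta)=Q'V^{1/2}F(V^{-1/2}Q\zeta).$$

Since $DF$ is block diagonal, $D\tilde F=Q'(DF)Q\in\mathcal C_{\alpha_1}$. By (2), estimate (14) applies and bounds $\|\tilde F(\zeta)\|_S$.

It remains to recover $F(w)$ from $\tilde F(\zeta)$. With $\bar F=\sum_iq_iF_i(w_i)$, we have

$$|\tilde F(\zeta)|^2=\sum_iq_i|F_i(w_i)-\bar F|^2.$$

By (12) and $\sum_iq_iw_i=0$,

$$\sum_iq_i|w_i|\,|F_i(w_i)|\le c\sum_iq_iw_i'(F_i(w_i)-\bar F)\le c\sum_iq_i|w_i|\,|F_i(w_i)-\bar F|.$$

If $w\ne0$, some $i$ therefore satisfies $|F_i(w_i)|\le c|F_i(w_i)-\bar F|$. It follows that $|\bar F|\le c|\tilde F(\zeta)|$, and then $|F(w)|\le c|\tilde F(\zeta)|$. This proves the bound for the root component.

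For $k\ge2$, choose a positive diagonal $D$ with $D^{-1}L_{kk}D\in\mathcal C_\phi$ and $\alpha_k+\phi<\pi/2$. Use superscripts for restrictions to components. Then $\zeta=D^{-1}w^k$ solves (5) with matrix $D^{-1}L_{kk}D$, with the $\alpha_k$-sectorial map $\zeta\mapsto D^{-1}F^k(D\zeta)$, and with input

$$D^{-1}\Big(g^k-\sum_{l<k}L_{kl}F^l(w^l)\Big).$$

Estimate (14) and induction on $k$ complete the proof. ∎

## Appendix B. Proof of Theorem 3

We average over blocks of time and absorb the errors using Lemma 5. Introduce the slow variable $u(t)=-\epsilon LA^{-t}x(t)$. By (3),

$$u(t+1)-u(t)=-\epsilon LNA^{-t-1}C'p(t),\qquad-\epsilon Ly(t)=CA^tu(t)-\epsilon Ld(t).\tag{15}$$

For $t\ge h$, the controller output is

$$v(t)=\sum_{s=1}^h\Gamma_s\big(CA^{t-s}u(t-s)-\epsilon Ld(t-s)\big).\tag{16}$$

The interpolation conditions (11) give $\sum_s\Gamma_sCA^{t-s}=CA^{t+1}K$.

Take an integer $T\ge h$ with $\eta_T\le1$, and suppose that $\tau=\epsilon T\le1$. Define

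$$U_l=u(lT),\qquad\tilde p(t)=f(CA^{t+1}KU_l)\quad\text{for }lT\le t<(l+1)T.$$

For a positive integer $\nu$, put

$$a_\nu=\Big(\sum_{l=0}^{\nu-1}|F(U_l)|^2\Big)^{1/2}.$$

Below, $c$ is independent of $T$, $\epsilon$, $\nu$ and the initial conditions. The symbol $\beta$ denotes a finite quantity that may depend on $T$, $\epsilon$ and the initial conditions, but not on $\nu$.

We first compare $p$ with $\tilde p$. For $l\ge1$ and $lT\le t<(l+1)T$, equation (16) gives

$$v(t)-CA^{t+1}KU_l=\sum_{s=1}^h\Gamma_s\big(CA^{t-s}(u(t-s)-U_l)-\epsilon Ld(t-s)\big).$$

By (15) and the Lipschitz property of $f$,

$$|p(t)-\tilde p(t)|\le c\epsilon\sum_{s=(l-1)T}^{(l+1)T-1}\big(|p(s)|+|d(s)|\big).$$

Apply the Cauchy–Schwarz inequality, sum over $t$, and use the gain bounds for the $\boldsymbol\Delta_i$. With the first block included in $\beta$, this gives

$$\|p-\tilde p\|_{\nu T}\le c\tau\|p\|_{\nu T}+\beta.$$

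For $c\tau\le1/2$, this inequality and (13) imply

$$\|\tilde p\|_{\nu T}\le c\sqrt T\,a_\nu,\qquad\|p-\tilde p\|_{\nu T}\le c\tau\sqrt T\,a_\nu+\beta.\tag{17}$$

Next, sum the first equation of (15) over one block. We obtain

$$U_{l+1}-U_l=-\tau L\big(F(U_l)+E_l\big),$$

where, with $G_l=A^{lT+1}$,

$$E_l=G_l'r^T(G_lKU_l)-F(U_l)+\frac1T\sum_{t=lT}^{(l+1)T-1}NA^{-t-1}C'\big(p(t)-\tilde p(t)\big).$$

By (13), (17) and the Cauchy–Schwarz inequality,

$$\Big(\sum_{l=0}^{\nu-1}|E_l|^2\Big)^{1/2}\le c(\eta_T+\tau)a_\nu+\beta.\tag{18}$$

Let $w$ be the piecewise linear function with $w(l\tau)=U_l$. It takes values in the range of $L$. On the interval $(l\tau,(l+1)\tau)$,

$$\dot w=-LF(w)+g,\qquad g=L\big(F(w)-F(U_l)-E_l\big),$$

and

$$|F(w)-F(U_l)|\le c\tau\big(|F(U_l)|+|E_l|\big).$$

Together with (18), these relations give

$$\|g\|_{\nu\tau}\le c\sqrt\tau\,(\eta_T+\tau)a_\nu+\beta,\qquad\sqrt\tau\,a_\nu\le\|F(w)\|_{\nu\tau}+c\tau^{3/2}a_\nu+\beta.$$

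Lemma 5 now yields

$$a_\nu\le c(\eta_T+\tau)a_\nu+\beta.$$

Choose $T$ so large that $c\eta_T\le1/4$. Then choose $\epsilon^*$ so small that, for $\epsilon<\epsilon^*$, we have $c\tau\le1/4$ and the earlier restrictions on $\tau$ hold. These choices do not depend on the initial conditions. They give $a_\nu\le2\beta$ for every $\nu$.

Thus $F(U_l)\to0$, and (12) gives $U_l\to0$. By (17), $p\in\ell_2$, and hence $d\in\ell_2$. The first equation of (15) then gives $u(t)\to0$, and the second gives $Ly(t)\to0$. Since $\ker L=\mathrm{span}\{\mathbf 1\}$, all output differences tend to zero. ∎
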